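# Split Feasibility Problems on Which the CQ Algorithm and Reanchored Halpern Iterations Fail to Converge Strongly from Every Nonsolution Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Huang proved the strong convergence of a Halpern-type algorithm for the two-operator split common fixed point problem, and they proposed using information about the solution to choose a better anchor. We show where this idea breaks down. For each prescribed rate $r(n)\to0$, we construct one split feasibility problem in $\ell^2$ with an isometric linear map and a unique solution. Start the algorithm and its anchor at the same nonsolution point, and let the anchor move toward the iterates, with all weights chosen arbitrarily in $[0,1]$. Then the error is at least a constant multiple of $r(n)$. If the feasibility gaps of the iterate and the anchor are $O(r(n))$, the error is bounded away from zero. The construction also gives a smooth convex function with a unique minimizer and no nonconstant strongly convergent gradient trajectory. Analogous conclusions hold for the CQ algorithm, the proximal point algorithm with bounded parameters, and alternating projections. For continuous directed operators, we prove an arbitrarily slow lower bound for all linear-span methods from every nonsolution starting point.

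## 1. Introduction

All Hilbert spaces in this paper are real. We write $I$ for the identity, $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $J_\alpha^M=(I+\alpha M)^{-1}$ for the resolvent of a maximal monotone operator $M$. The $k$th coordinate of $x\in\ell^2$ is $x(k)$. A *rate* is a nonincreasing function $r:[0,\infty)\to(0,\infty)$ that tends to zero.

The basic iterations of monotone operator theory may converge only weakly. Genel and Lindenstrauss [1] showed this for firmly nonexpansive mappings, Baillon [2] for subgradient flows, and Güler [3] for the proximal point algorithm. Hundal [4] did so for alternating projections; see also [5, 6]. Bauschke and Tung [7, 8] recently gave simpler examples that also cover Cesàro means. In [8], strong convergence fails from every nonzero point on the generating rays of a cone.

These constructions follow particular orbits and leave open whether another starting point would succeed. Kopecká and Paszkiewicz [9] obtained divergence from every nonzero point for products of three orthogonal projections, but the order of the projections is allowed to depend on the point.

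The split feasibility problem (SFP) of Censor and Elfving [10] asks for $x\in C$ with $Ax\in Q$. Here $C\subset\mathscr H_1$ and $Q\subset\mathscr H_2$ are closed and convex, and $A:\mathscr H_1\to\mathscr H_2$ is bounded and linear. We call

$$f(x)=\tfrac12\operatorname{dist}(Ax,Q)^2 \tag{1}$$

the *feasibility gap*. Byrne's CQ algorithm [11] is the projected gradient method for $f$. Replacing $C$ and $Q$ by the fixed point sets of mappings $S$ and $T$ gives the two-operator split common fixed point problem (SCFP); see Censor and Segal [12]. Hong and Huang [13, Theorem 7] proved the following result.

Suppose that $S$ and $T$ are firmly nonexpansive, the solution set $\Omega$ is nonempty, and $0<\gamma<1/\|A\|^2$. Given $x_1$ and an anchor $u$, put

$$y_n=x_n-\gamma A^*(I-T)Ax_n,\qquad x_{n+1}=a_nu+(1-a_n)[b_nx_n+(1-b_n)Sy_n], \tag{2}$$

where $a_n,b_n\in(0,1]$ satisfy

(i) $a_n\to0$ and $\sum a_n=\infty$;

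(ii) $\liminf b_n(1-b_n)>0$.

Then $x_n\to P_\Omega u$ in norm.

In [13, Section 4], the freedom to choose $u$ is presented as an advantage, because knowledge of the solution can be turned into a better anchor. The most readily available knowledge is that supplied by the iterates. We therefore consider

$$\begin{aligned}x_{n+1}&=a_nu_n+(1-a_n)[b_nx_n+(1-b_n)Sy_n],\\ u_{n+1}&=(1-c_n)u_n+c_nx_{n+1},\qquad x_1=u_1=u,\end{aligned} \tag{3}$$

with $y_n$ as in (2). The choice $c_n=0$ keeps the anchor, and $c_n=1$ is a restart. Restarts are used in recent Halpern-type solvers; see, for example, [14]. For this scheme our main result reads as follows.

For every rate $r$ there is an SFP, with $C=\ell^2$, an isometry $A$, and a unique solution $p$, such that for every $u\ne p$, every $\gamma\in(0,1]$, and all $a_n,b_n,c_n\in[0,1]$:

(a) $\inf_n\|x_n-p\|/r(n)>0$;

(b) if $f(x_n)+f(u_n)=O(r(n))$, then $\inf_n\|x_n-p\|>0$.

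The problem is fixed before the starting point and the weights. The weights may thus be adaptive, random, or chosen with full knowledge of the problem.

Statement (a) alone could be obtained from a sufficiently flat function of one variable. The substance is (b), which says that improving the anchor at the prescribed rate destroys strong convergence from every nonsolution starting point. Our theorem also applies to unanchored methods, and there it extends the conclusions of [2–4, 8] from selected orbits to all nontrivial orbits. We know of no earlier example with this property.

The transfer of mass to a new coordinate by a slow quarter turn is the idea behind [1, 2, 4], and the product space that we use is Pierra's [15]. What we add is to turn about points slightly displaced from the solution, to revisit every coordinate at ever smaller scales, and to follow invariant half-spaces instead of a single orbit. Section 3 contains the construction and its consequences. Section 4 treats the stopping rule of [13] and shows why the hypotheses are needed.

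## 2. Preliminaries

A mapping $S$ on a Hilbert space is called

(i) *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$;

(ii) *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$ for all $x,y$;

(iii) *directed* if $\langle Sx-x,Sx-q\rangle\le0$ for all $x$ and all $q\in\operatorname{Fix}(S)$.

Both $P_K$ and $I-P_K$ are firmly nonexpansive. The function $\operatorname{dist}(\cdot,K)$ is convex and $1$-Lipschitz. The function (1) is convex, with $\nabla f=A^*(I-P_Q)A$. Three elementary lemmas will be needed.

**Lemma 1** (see [16]). *Let $z_n\ge0$ satisfy $z_{n+1}\le(1-a_n)z_n+a_nv_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$, and $v_n\to0$. Then $z_n\to0$.*

**Lemma 2.** *Let $f$ be convex with a $\frac12$-Lipschitz gradient, and let $f(0)=\min f=0$. Let $R>0$ and $\|x\|\le R$.*

(a) *We have $f(x)\le R^2/4$. If $f(x)\le R^2\varphi$ with $\varphi\le1/4$, and if $0\le\gamma\le2$, then*
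$$f(x-\gamma\nabla f(x))\le R^2(\varphi-\gamma\varphi^2/2).$$

(b) *If $\varphi_n,\mu_n\ge0$, $\varphi_1\le1/4$, and $\varphi_{n+1}\le\varphi_n-\mu_n\varphi_n^2$, then $\varphi_n\le(4+\sum_{k<n}\mu_k)^{-1}$.*

*Proof.* The descent inequality gives $f(x)\le\|x\|^2/4$ and
$$f(x-\gamma\nabla f(x))\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2.$$
Convexity gives $f(x)\le R\|\nabla f(x)\|$. Since $t-\gamma t^2/2$ increases on $[0,1/4]$, (a) follows. For (b), note that $1/\varphi_{n+1}-1/\varphi_n\ge\mu_n$ whenever $\varphi_{n+1}>0$. □

For $0\le\theta\le\pi/2$ and $(\xi,\zeta)\in\mathbb R^2$, put

$$g_\theta=\xi\sin\theta-\zeta\cos\theta,\qquad d_\theta=\xi\cos\theta+\zeta\sin\theta,\qquad Z_\theta=\{\zeta\ge0,\ g_\theta\le0\}. \tag{4}$$

Thus $Z_\theta$ is the sector with polar angles in $[\theta,\pi]$. It shrinks as $\theta$ increases, and $Z_{\pi/2}=\{\xi\le0\le\zeta\}$.

**Lemma 3.** *Let $(\xi',\zeta')$ be the projection of $(\xi,\zeta)$ onto $Z_\theta$.*

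(a) *If $\xi\le0$, then $(\xi',\zeta')=(\xi,\max\{\zeta,0\})$.*

(b) *If $\xi>0$, then $0\le\xi'\le\xi$.*

(c) *In all cases, $d_\theta(\xi',\zeta')\ge d_\theta(\xi,\zeta)$.*

*Proof.* If $\xi\le0$, the projection onto $\{\zeta\ge0\}$ already lies in $Z_\theta$. This gives (a), and (c) in this case.

Let $\xi>0$. If $g_\theta\le0$, the point belongs to $Z_\theta$. If $g_\theta>0$ and $d_\theta\ge0$, its projection onto $\{g_\theta\le0\}$ is
$$(\xi-g_\theta\sin\theta,\ \zeta+g_\theta\cos\theta)=d_\theta(\cos\theta,\sin\theta),$$
which belongs to $Z_\theta$. If $d_\theta<0$, then $\theta>0$, and the point has negative inner product with both generators $(\cos\theta,\sin\theta)$ and $(-1,0)$ of $Z_\theta$. Its projection is then zero. In each case (b) and (c) hold. □

## 3. Main Theorems

We first define a sequence of convex subsets of $\ell^2$ that does not depend on the rate. Choose pairs $(k_s,\sigma_s)\in\mathbb N\times\{-1,1\}$, $s\ge1$, so that $k_s\le s$ and every pair occurs infinitely often. Put

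$$\beta_s=16^{-s},\qquad N_s=2^{s+2},\qquad\omega_s=\frac{\pi}{2N_s},$$

$$\xi_s(x)=\sigma_sx(k_s)-\beta_s,\qquad\zeta_s(x)=x(s+1)+\beta_s. \tag{5}$$

The $s$th *sweep* consists of the decreasing closed convex sets

$$D_{s,i}=\{x\in\ell^2:(\xi_s(x),\zeta_s(x))\in Z_{i\omega_s}\},\qquad i=0,\dots,N_s. \tag{6}$$

Each contains $0$. The projection onto $D_{s,i}$ changes only the coordinates $k_s$ and $s+1$, and Lemma 3 describes its action on them.

List these sets lexicographically as $D_1,D_2,\dots$, and let $j(s)$ be the index of $D_{s,N_s}$. Then $j(s)\ge2^{s+2}$. Write
$$P_j=P_{D_j},\qquad\Omega_j=D_1\cap\dots\cap D_j,\qquad\Omega_0=\ell^2,\qquad j(0)=0.$$

**Lemma 4.** *The following statements hold.*

(a) $\bigcap_jD_j=\{0\}$.

(b) $P_j(\Omega_{j-1})\subset\Omega_j$ *for every $j$.*

(c) *For $m,s\in\mathbb N$ and $\sigma=\pm1$, the set*
$$L_s(m,\sigma)=\{x:x(1)=\dots=x(m-1)=0,\ \sigma x(m)\ge\beta_s\}$$
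*is invariant under $P_1,\dots,P_{j(s)}$.*

*Proof.* Since the sets in each sweep decrease,

$$\Omega_{j(s)}=\{x:\sigma_qx(k_q)\le\beta_q\text{ and }x(q+1)\ge-\beta_q\text{ for }1\le q\le s\}. \tag{7}$$

Every pair $(k,\sigma)$ occurs infinitely often and $\beta_q\to0$, so (a) follows.

Let $j$ belong to sweep $s$. Then $\Omega_j=\Omega_{j(s-1)}\cap D_j$. By (7), $\Omega_{j(s-1)}$ restricts each coordinate to an interval containing zero and leaves coordinate $s+1$ free. By Lemma 3, $P_j$ either leaves coordinate $k_s$ unchanged or moves it toward zero without changing its sign. Hence $P_j$ preserves $\Omega_{j(s-1)}$, which proves (b).

For (c), let $x\in L_s(m,\sigma)$ and take a projection from a sweep $q\le s$. Coordinate $k_q$ changes only if $\sigma_qx(k_q)>\beta_q$. In that event it keeps its sign, and its absolute value stays at least $\beta_q\ge\beta_s$. This preserves the conditions defining $L_s(m,\sigma)$.

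Coordinate $q+1$ matters only if $q+1\le m$. Then $k_q<m$, so $x(k_q)=0$ and $\xi_q(x)<0$. By Lemma 3(a), the new coordinate is $\max\{x(q+1),-\beta_q\}$. This too preserves the defining conditions. □

The next lemma follows a coordinate of size $\beta_s$ through all later sweeps.

**Lemma 5.** *Let $m\le s$ and $\sigma=\pm1$. There are closed half-spaces $E_j$, $j\ge j(s)$, with $E_{j(s)}=\{x:\sigma x(m)\ge\beta_s\}$, such that for all $j>j(s)$,*

$$E_{j-1}\cap D_{j-1}\subset E_j,\qquad P_j(E_j)\subset E_j,\qquad\operatorname{dist}(0,E_j)\ge\beta_s/2. \tag{8}$$

*Proof.* We proceed one sweep at a time, starting with $\lambda_s=\beta_s$. Suppose that $q>s$ and
$$E_{j(q-1)}=\{x:\sigma'x(m')\ge\lambda_{q-1}\},\qquad m'\le q,\qquad\beta_s/2\le\lambda_{q-1}\le\beta_s.$$

*Case I.* Suppose that $(k_q,\sigma_q)\ne(m',\sigma')$. Keep the same half-space throughout sweep $q$, and put $\lambda_q=\lambda_{q-1}$. A projection in this sweep can change coordinate $m'$ only if $k_q=m'$ and $-\sigma'x(m')>\beta_q$. That cannot happen on the half-space, so (8) holds.

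*Case II.* Suppose that $(k_q,\sigma_q)=(m',\sigma')$. Associate with $D_{q,i}$ the half-space
$$E_{q,i}=\{x:d_{i\omega_q}(\xi_q(x),\zeta_q(x))\ge(\lambda_{q-1}-\beta_q)\cos^i\omega_q\}.$$
Then $E_{q,0}=E_{j(q-1)}$. The identity
$$d_{\theta+\omega}=d_\theta\cos\omega-g_\theta\sin\omega$$
gives $E_{q,i}\cap D_{q,i}\subset E_{q,i+1}$ for $i<N_q$. Lemma 3(c) gives the invariance in (8). The last half-space is
$$E_{q,N_q}=\{x:x(q+1)\ge\lambda_q\},\qquad\lambda_q=(\lambda_{q-1}-\beta_q)\cos^{N_q}\omega_q-\beta_q.$$
The affine function defining $E_{q,i}$ has a gradient of norm one, and its value at zero is at most $\beta_q$. Therefore $\operatorname{dist}(0,E_{q,i})\ge\lambda_q$.

It remains to bound $\lambda_q$. Since
$$1-\cos^{N_q}\omega_q\le N_q\omega_q^2/2\le2^{-q-1},$$
both cases give $0\le\lambda_{q-1}-\lambda_q\le2^{-q-1}\beta_s+2\beta_q$. Summing over the sweeps constructed so far, we get
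$$\lambda_q\ge\left(1-\tfrac14-\tfrac2{15}\right)\beta_s>\beta_s/2.$$
This closes the induction and proves (8). □

Now fix a rate $r$. Put $\varepsilon_1=1/4$ and $\tau_0=0$. Given $\varepsilon_j$, choose $\tau_j\ge\tau_{j-1}+1$ and then $\varepsilon_{j+1}$ so that

$$r(\tau_j)\le4^{-j}\varepsilon_j,\qquad\varepsilon_{j+1}=2^{-j}\varepsilon_j/\tau_j. \tag{9}$$

Since $\varepsilon_{j+1}\le\varepsilon_j/2$, we have

$$\sum_{j\ge1}\varepsilon_j\le\tfrac12,\qquad\delta_j:=\sum_{i>j}\varepsilon_i\le2^{-j}/\tau_j. \tag{10}$$

Put $\varepsilon_0=1-\sum_{j\ge1}\varepsilon_j$. Let $\mathscr H_2$ be the Hilbert sum of copies of $\ell^2$ indexed by $j\ge0$, and define

$$C=\mathscr H_1=\ell^2,\qquad Ax=(\sqrt{\varepsilon_j}\,x)_{j\ge0},\qquad Q=\{y\in\mathscr H_2:y_j\in\sqrt{\varepsilon_j}\,D_j\text{ for all }j\ge1\}. \tag{11}$$

The map $A$ is an isometry, and the only solution of this SFP is $0$ by Lemma 4(a). The projection onto $Q$ acts componentwise, so

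$$f(x)=\tfrac12\sum_{j\ge1}\varepsilon_j\|x-P_jx\|^2,\qquad M:=\nabla f=\sum_{j\ge1}\varepsilon_j(I-P_j). \tag{12}$$

In particular, Lemma 2 applies to $f$.

**Definition 6.** An *averaging process from $u$* is a sequence of nonempty finite sets $W_n\subset\ell^2$ such that
$$W_1=\{u\},\qquad W_{n+1}\subset\operatorname{conv}\bigl(W_n\cup V_n(W_n)\bigr).$$
Each $V_n$ is either a CQ step $I-\gamma_nM$ with $0\le\gamma_n\le2$, or a resolvent $J^M_{\gamma_n}$ with $\gamma_n>0$. The *elapsed time* is $t_n=\sum_{k<n}\gamma_k$.

One should think of $W_n$ as the points that an algorithm keeps in memory. No rule for selecting the steps or the convex combinations is assumed.

**Lemma 7.** *Every averaging process from $u$ stays in the ball of radius $R=\|u\|$ about zero. If a nonempty closed convex set $K$ is invariant under $P_1,\dots,P_j$, then*

$$\max_{w\in W_n}\operatorname{dist}(w,K)\le\max_{w\in W_l}\operatorname{dist}(w,K)+R2^{-j}\qquad\text{whenever }l\le n\text{ and }t_n\le\tau_j. \tag{13}$$

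*Proof.* Put $G=I-2M$ and $G_j=I-2\sum_{i=1}^j\varepsilon_i(I-P_i)$. By (10), both are convex combinations of the identity and projections. Hence every $V_n$ is nonexpansive and fixes zero, which proves the first assertion.

Let $h=\operatorname{dist}(\cdot,K)$. The nonexpansive map $G_j$ preserves $K$, so $h(G_jx)\le h(x)$. Also $\|x-P_ix\|\le\|x\|$, because $0\in D_i$. Therefore
$$h(Gx)\le h(x)+2R\delta_j\qquad(\|x\|\le R).$$

A CQ step from $x$ gives $y=(1-\gamma/2)x+(\gamma/2)Gx$. A resolvent step gives a point $y$ with $(1+\gamma/2)y=x+(\gamma/2)Gy$. In either case, convexity of $h$ yields
$$h(y)\le h(x)+\gamma R\delta_j.$$
Taking convex combinations does not increase the maximum of $h$. Summing over the steps and using (10) proves (13). □

**Theorem 8.** *Let $r$ be a rate, consider the SFP (11), and let $u\ne0$.*

(a) *There is $\kappa>0$ such that every averaging process from $u$ satisfies $\|w\|\ge\kappa r(t_n)$ for all $n$ and all $w\in W_n$.*

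(b) *For every $\Lambda>0$ there is $\kappa'>0$, depending only on $u$ and $\Lambda$, with the following property. If an averaging process from $u$ satisfies*

$$f(w)\le\Lambda r(t_{n+1})\qquad\text{for all }n\text{ and all }w\in W_n, \tag{14}$$

*then $\|w\|\ge\kappa'$ for all $n$ and all $w\in W_n$.*

*Proof.* Let $u(m)$ be the first nonzero coordinate of $u$, let $\sigma$ be its sign, and put $R=\|u\|$ and $L_s=L_s(m,\sigma)$. Since $j(s)\ge2^{s+2}$, there is $s_0\ge m$ such that
$$\beta_s\le|u(m)|\quad\text{and}\quad R2^{-j(s)}\le\beta_s/2\qquad(s\ge s_0).$$
For these $s$ we have $u\in L_s$. Lemmas 4(c) and 7 give

$$\operatorname{dist}(w,L_s)\le R2^{-j(s)},\qquad\|w\|\ge\beta_s/2\qquad(w\in W_n,\ t_n\le\tau_{j(s)}). \tag{15}$$

(a) Given $n$, take the least $s\ge s_0$ with $t_n\le\tau_{j(s)}$. If $s=s_0$, use $r(t_n)\le r(0)$. Otherwise, (9) gives
$$r(t_n)\le r(\tau_{j(s-1)})\le4^{-j(s-1)}\le\beta_s.$$
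Thus (15) proves (a) with $\kappa=\min\{1/2,\ \beta_{s_0}/(2r(0))\}$.

(b) Put $B=R+\sqrt{2\Lambda}$. Fix $s\ge s_0$ so large that $j_0=j(s)$ satisfies

$$B(j_0+1)2^{-j_0}\le\beta_s/4. \tag{16}$$

We show that $\kappa'=\beta_s/4$ works. Fix $n$. By (15), we may assume that $t_n>\tau_{j_0}$. Let $j_1>j_0$ be determined by $\tau_{j_1-1}<t_n\le\tau_{j_1}$.

For $j_0\le j<j_1$, let $n_j$ be the largest index with $t_{n_j}\le\tau_j$. These indices are nondecreasing and smaller than $n$. Since $t_{n_j+1}>\tau_j$, relations (9) and (14) give $f\le\Lambda4^{-j}\varepsilon_j$ on $W_{n_j}$. As $\varepsilon_i\ge\varepsilon_j$ for $1\le i\le j$, it follows from (12) that

$$\|w-P_iw\|\le\sqrt{2\Lambda}\,2^{-j}\qquad(w\in W_{n_j},\ 1\le i\le j). \tag{17}$$

Take the half-spaces $E_j$ of Lemma 5, and put
$$\Delta_j=\max_{w\in W_{n_j}}\operatorname{dist}(w,E_j\cap\Omega_j).$$

We first estimate $\Delta_{j_0}$. By Lemma 4(b) and (c), the nonexpansive map $\Pi=P_{j_0}\cdots P_1$ sends $L_s$ into $L_s\cap\Omega_{j_0}\subset E_{j_0}\cap\Omega_{j_0}$. Nonexpansiveness also gives $\|w-\Pi w\|\le\sum_{i\le j_0}\|w-P_iw\|$. Hence (15) and (17) imply

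$$\Delta_{j_0}\le\bigl(R+j_0\sqrt{2\Lambda}\bigr)2^{-j_0}\le Bj_02^{-j_0}. \tag{18}$$

For $j>j_0$, put $K_j=E_j\cap\Omega_{j-1}$. Lemmas 4(b) and 5 give

$$E_{j-1}\cap\Omega_{j-1}\subset K_j,\qquad P_j(K_j)\subset E_j\cap\Omega_j\subset K_j. \tag{19}$$

By induction these sets are nonempty. The projections $P_1,\dots,P_{j-1}$ fix $K_j$ pointwise, so Lemma 7 applies to $K_j$. For $j_0<j\le j_1$, it yields

$$\operatorname{dist}(w,K_j)\le\Delta_{j-1}+R2^{-j}\qquad(w\in W_l,\ l\ge n_{j-1},\ t_l\le\tau_j). \tag{20}$$

Let $j_0<j<j_1$, $w\in W_{n_j}$, and $z=P_{K_j}w$. Then $P_jz\in E_j\cap\Omega_j$ and
$$\|w-P_jz\|\le\|w-P_jw\|+\|w-z\|.$$
By (17) and (20),

$$\Delta_j\le\Delta_{j-1}+B2^{-j}. \tag{21}$$

Combining (18), (21), and (20) with $j=j_1$, we obtain
$$\operatorname{dist}(w,K_{j_1})\le B(j_0+1)2^{-j_0}\le\beta_s/4\qquad(w\in W_n).$$
But $K_{j_1}\subset E_{j_1}$ has distance at least $\beta_s/2$ from zero. Therefore $\|w\|\ge\beta_s/4$. □

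If (14) holds and $t_n\to\infty$, then any choice of $w_n\in W_n$ converges weakly to $0$. Indeed, the sequence is bounded, $f(w_n)\to0$, and $f$ is weakly lower semicontinuous. By (b), no subsequence converges strongly.

We now return to (3). The cumulative effect of the anchor updates is measured by

$$\Gamma_n=\sum_{k<n}c_k(1-a_k)(1-b_k). \tag{22}$$

**Corollary 9.** *Let $r$ be a rate. Apply (3) to (11), with $S=I$, $T=P_Q$, $u\ne0$, $0<\gamma\le1$, and arbitrary $a_n,b_n,c_n\in[0,1]$.*

(a) *We have $\inf_n\|x_n\|/r(n)>0$.*

(b) *If $f(x_n)+f(u_n)=O(r(n))$, then $\inf_n\|x_n\|>0$.*

(c) *The hypothesis of (b) holds whenever $\liminf_n r(n)\Gamma_n>0$.*

*Proof.* The sets $W_n=\{x_n,u_n\}$ form an averaging process with $t_n\le t_{n+1}\le n$. Hence Theorem 8 gives (a) and (b).

For (c), put $R=\|u\|$ and $\varphi_n=R^{-2}\max\{f(x_n),f(u_n)\}$. Convexity and Lemma 2(a) give
$$R^{-2}f(x_{n+1})\le\varphi_n-\tfrac\gamma2(1-a_n)(1-b_n)\varphi_n^2.$$
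Applying convexity to $u_{n+1}$ as well, we get
$$\varphi_{n+1}\le\varphi_n-\tfrac\gamma2c_n(1-a_n)(1-b_n)\varphi_n^2.$$
By Lemma 2(b), $\varphi_n\le(4+\gamma\Gamma_n/2)^{-1}=O(r(n))$. □

For prescribed weights, either all problems are solved from all starting points, or some problem is solved from no starting point except its solution.

**Corollary 10.** *Fix $a_n,b_n\in(0,1]$ satisfying conditions (i) and (ii) of Section 1, and fix $c_n\in[0,1]$.*

(a) *If $\sum c_n<\infty$, then (3) converges strongly to a solution for every consistent two-operator SCFP with firmly nonexpansive mappings, every $u$, and every $\gamma\in(0,1/\|A\|^2)$.*

(b) *If $\sum c_n=\infty$, there is an SFP with $\|A\|=1$ and unique solution $0$ on which $\inf_n\|x_n\|>0$ for every $u\ne0$ and every $\gamma\in(0,1]$.*

*Proof.* (a) The map $S[I-\gamma A^*(I-T)A]$ is nonexpansive and fixes every solution. Thus $\{x_n\}$ and $\{u_n\}$ are bounded, and $\sum\|u_{n+1}-u_n\|<\infty$. Let $u_\infty=\lim u_n$, and let $\{x'_n\}$ be generated by (2) with anchor $u_\infty$. Then
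$$\|x_{n+1}-x'_{n+1}\|\le(1-a_n)\|x_n-x'_n\|+a_n\|u_n-u_\infty\|.$$
Lemma 1 and the theorem of Hong and Huang give $x_n\to P_\Omega u_\infty$.

(b) Conditions (i) and (ii) imply $\Gamma_n\to\infty$. Apply Corollary 9 with $r(t)=(1+\Gamma_{\lfloor t\rfloor+1})^{-1}$. □

A single choice of $r$ serves for the classical unanchored methods.

**Corollary 11.** *Take $r(t)=(1+t)^{-1/2}$ in the construction. For every starting point $u\ne0$, each of the following stays at a positive distance from the unique minimizer $0$ of $f$:*

(a) *the CQ sequence $x_{n+1}=x_n-\gamma_n\nabla f(x_n)$, for any $\gamma_n\in[0,2]$;*

(b) *its Cesàro means, if $\gamma_n\equiv\gamma\in(0,2]$;*

(c) *the proximal point sequence $x_{n+1}=J^M_{\gamma_n}x_n$, for any bounded positive sequence $\{\gamma_n\}$;*

(d) *the trajectory of $\dot x=-\nabla f(x)$ on $[0,\infty)$.*

*Proof.* Put $R=\|u\|$. In (a), Lemma 2 and $t_{n+1}\le t_n+2$ give

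$$f(x_n)\le\frac{R^2}{4+t_n/2}\le\frac{2R^2}{1+t_{n+1}}. \tag{23}$$

Hence (14) holds with $\Lambda=2R^2$, and the resulting lower bound does not depend on the step sizes.

In (b), let $W_n$ consist of $x_n$ and its $n$th Cesàro mean. By (23) and convexity, $f=O(n^{-1}\log(n+1))$ on $W_n$, so (14) holds.

In (c), we use $f(x_n)\le R^2/4$ and Güler's estimate $t_nf(x_n)\le R^2/2$ from [3]. Since $\{\gamma_n\}$ is bounded, so is $(1+t_{n+1})f(x_n)$. This again gives (14).

For (d), the gradient is Lipschitz, so each point of the trajectory is a norm limit of Euler iterates from $u$. These iterates satisfy the uniform lower bound obtained in (a). □

**Corollary 12.** *There are a closed hyperplane $H$ and a closed convex set $K$ in $\ell^2\times\mathbb R$, with $H\cap K=\{0\}$, such that $(P_KP_H)^nz$ converges strongly if and only if $P_Hz=0$.*

*Proof.* For the problem of Corollary 11, put
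$$H=\ell^2\times\{0\},\qquad K=\{(x,t):t\ge\operatorname{dist}(Ax,Q)\}.$$
The first component of $P_K(x,0)$ minimizes $\|y-x\|^2+2f(y)$. Therefore $P_HP_K(x,0)=(J_1^Mx,0)$.

If $(P_KP_H)^nz$ converges strongly, the corresponding iterates of $J_1^M$ converge strongly to its only fixed point, $0$. Corollary 11(c) then forces $P_Hz=0$. The converse is immediate. □

Theorem 8 does not allow extrapolation. For the directed operators of [12], slow convergence from every starting point persists even when arbitrary linear combinations are allowed. The proof is a continuous version of the familiar coordinate-by-coordinate lower-bound argument [17], with the cut adapted to the point being evaluated.

**Theorem 13.** *For every rate $r$ there is a continuous directed operator $S$ on $L^2(0,1)$, with $\operatorname{Fix}(S)=\{0\}$ and $S^nu\to0$ for all $u$, that has the following property. If $x_1=u\ne0$ and*

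$$x_{n+1}\in u+\operatorname{span}\{x_k-Sx_k:k\le n\}\qquad(n\ge1), \tag{24}$$

*then $\|x_n\|\ge\|S^{n-1}u\|$ for all $n$, and $\|S^{n-1}u\|\ge r(n)$ for all sufficiently large $n$.*

*Proof.* Put $\rho_n=r(n/2)+1/n$. Define $\psi(0)=0$ and $\psi(\rho_n)=\rho_{n+1}$, interpolate affinely, and let $\psi$ be constant on $[\rho_1,\infty)$. Then $\psi$ is continuous and nondecreasing, and $0<\psi(t)<t$ for $t>0$.

Let $\chi_\theta$ be the indicator function of $(\theta,1)$. For $x\in L^2(0,1)$, let $\theta(x)$ be the least $\theta\in[0,1]$ with $\|\chi_\theta x\|=\psi(\|x\|)$, and put
$$Sx=\chi_{\theta(x)}x.$$
Every $\theta$ satisfying this norm equation gives the same element $Sx$. We have $\operatorname{Fix}(S)=\{0\}$ and $\langle Sx-x,Sx\rangle=0$, so $S$ is directed. Moreover, $\|S^nu\|=\psi^n(\|u\|)\to0$, where $\psi^n$ denotes the $n$th iterate.

If $z_k\to z$ and $\theta(z_k)\to\theta$, then $Sz_k\to\chi_\theta z$. This limit has norm $\psi(\|z\|)$ and so equals $Sz$. Compactness of $[0,1]$ now proves that $S$ is continuous.

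Put $\theta_1=0$ and $\theta_{n+1}=\max\{\theta_n,\theta(x_n)\}$. By (24), $x_n=u$ on $(\theta_n,1)$. We claim that

$$\|x_n\|\ge\|\chi_{\theta_n}u\|\ge\psi^{n-1}(\|u\|). \tag{25}$$

The first inequality is clear, and so is the second for $n=1$. If $\theta_{n+1}=\theta_n$, the induction step follows from $\psi(t)\le t$. Otherwise $\chi_{\theta_{n+1}}u=Sx_n$, whose norm is $\psi(\|x_n\|)\ge\psi^n(\|u\|)$. This proves (25).

Finally, choose $m$ with $\rho_m\le\|u\|$. For $n\ge m$,
$$\psi^{n-1}(\|u\|)\ge\rho_{m+n-1}\ge\rho_{2n}\ge r(n).\qquad\square$$

We do not know whether a firmly nonexpansive mapping can force arbitrarily slow convergence on all sequences (24) from every nonsolution starting point.

## 4. Examples

The first two examples apply our results to the way (2) is used in [13]. The third concerns the hypotheses of Theorem 8.

**Example 14.** The experiments in [13] use $a_i=1/(i+1)$ and $b_i=1/2$, and they stop when two successive iterates are close. Suppose that each output is reused as a better anchor. Thus run $k$ starts at its anchor, stops as soon as $\|x_{i+1}-x_i\|\le\eta_k$, and passes $x_{i+1}$ to run $k+1$.

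*For every sequence of tolerances $\eta_k\in(0,1]$, there is an SFP on which these outputs stay bounded away from the unique solution, for every nonsolution first guess and every $\gamma\in(0,1]$.*

To prove this, put
$$m_k=k\sum_{l\le k}\eta_l^{-2},\qquad r(t)=\bigl(1+\#\{k:m_k\le t\}\bigr)^{-1},$$
and take the problem (11). Let $R$ be the norm of the first guess. Within one run, write $\nu_i=\|x_{i+1}-x_i\|$. Nonexpansiveness gives $\nu_1\le R$ and
$$(i+1)\nu_i\le i\nu_{i-1}+2R/i\qquad(i\ge2).$$
Hence $\nu_i\le4R/\sqrt i$, and run $k$ has at most $(1+16R^2)\eta_k^{-2}$ steps.

The concatenated runs form an instance of (3), with $c_n=1$ at the last step of each run and $c_n=0$ otherwise. Each completed run adds at least $1/4$ to $\Gamma_n$. For $k>1+16R^2$ and $n\ge m_k$, we therefore have $\Gamma_n\ge k/4$. Thus $\liminf r(n)\Gamma_n\ge1/4$, and Corollary 9 applies.

**Example 15.** Linear problems always have many good fixed anchors. Let $S$ and $T$ be linear and firmly nonexpansive, and take $x_1=u$, $a_n=1/(n+1)$, and $b_n=1/2$. Then (2) gives
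$$x_n=\frac1n\sum_{k=0}^{n-1}V^ku,\qquad V=\tfrac12I+\tfrac12S[I-\gamma A^*(I-T)A].$$
The error is $O(1/n)$ for every $u$ in the dense subspace $\operatorname{Fix}(V)+\operatorname{ran}(I-V)$.

For (11), no fixed nonsolution anchor is good, even if $x_1$ is chosen separately. Fix $\{a_n\}$ with $\sum a_n=\infty$ and a positive sequence $\rho_n\to0$. Put
$$\pi_n=\prod_{k<n}(1-a_k),\qquad r(t)=\sup_{n\ge t}(\rho_n+\pi_n)^{1/2}.$$
Changing the starting point from $u$ to $x_1$ changes the $n$th iterate by at most $\pi_n\|x_1-u\|$. By Corollary 9(a), for every $u\ne0$ there is $\kappa>0$ with
$$\|x_n\|\ge\kappa r(n)-r(n)^2\|x_1-u\|.$$
Since $\rho_n\le r(n)^2$, it follows that $\|x_n\|/\rho_n\to\infty$ for every $u\ne0$ and every $x_1$.

**Example 16.** Three restrictions in Theorem 8 cannot be omitted for the problem (11).

First, (14) cannot be weakened to mere convergence of the gaps to zero. By the theorem of Hong and Huang, each run of (2), started at its anchor, can be continued until the norm has been halved. Restarting at these times gives a process that converges strongly. Example 14 shows that no prescribed tolerances identify such times on all problems.

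Second, the process must start from a single point. If $x_1$ and $u_1$ are independent in (3), take $a_1=1/2$, $c_1=1$, and $u_1=-[b_1x_1+(1-b_1)y_1]$. Then $x_2=u_2=0$.

Third, some bound on the CQ steps is necessary. Each term of $f$ depends on only two coordinates, and the series converges uniformly on bounded sets. Hence $f$ is weakly continuous on the unit ball and attains a positive maximum there at some $u$. The optimality condition gives $\nabla f(u)=\mu u$ with $\mu>0$. From this point, one CQ step of size $1/\mu$ reaches the solution.
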